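\documentclass[a4paper,11pt]{amsart}
\usepackage{lmodern}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{observation}{Observation}
\theoremstyle{definition}
\newtheorem{problem}{Problem}

\newcommand{\cH}{{\mathcal H}}
\newcommand{\cF}{{\mathcal F}}
\newcommand{\avg}{{\mathbb E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Test}{{\sf Test}}
\newcommand{\Sep}{{\sf Separate}}
\allowdisplaybreaks

\title[Clustering with Arbitrary Side Information]{Query Complexity of Clustering with Arbitrary Side Information, and the Price of Being Parameter Free}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A set of $n$ elements is divided into $k$ hidden clusters. An oracle tells us whether two chosen elements lie in the same cluster, and we also see a noisy similarity matrix. Mazumdar and Saha found the number of queries needed, up to a logarithm, when the entries of the matrix come from only two distributions. They left open the general model, in which every pair of clusters has its own unknown distribution $f_{ij}$.

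We settle the general model, up to logarithmic factors and the additive cost $n+k^2$ of verifying a clustering. For \emph{every} matrix of distributions, the query complexity is the maximum over cluster sizes $n_1,\dots,n_k$ of
\[
\Phi=\sum_{i<j}\frac{\min\{n_i,n_j\}}{1+\sum_l n_l\,\cH^2(f_{il}\|f_{jl})},
\]
where $\cH^2$ is the squared Hellinger divergence. A single polynomial-time algorithm, which knows neither $k$ nor the distributions, asks $n+\tilde O(k^2+\Phi+k\Phi^{2/3})$ queries, and the last term is unavoidable. So the price of being parameter free, at most logarithmic with two distributions, is $\tilde\Theta(k^{1/3})$ in general. We also characterize the zero-error query complexity when the entries are dependent, as they are when similarities are computed from attributes of the elements.
\end{abstract}

\maketitle

\section{Introduction}

Suppose that $n$ elements are divided into $k$ hidden clusters, and that we may ask an oracle whether two elements belong to the same cluster. With no other information, $\Theta(nk)$ queries are necessary and sufficient to find the clusters \cite{DKMR,LM}. In applications one also has a matrix of similarity scores, and it is used to decide what to ask \cite{VBD}. How many queries does such a matrix save?

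Mazumdar and Saha \cite{MS} answered this question for independent scores with one distribution $f_+$ inside clusters and one distribution $f_-$ across clusters. With $h=\cH^2(f_+\|f_-)$, they proved a lower bound of $\Omega(\min\{nk,k^2/h\})$. They gave a Monte Carlo algorithm with $O(k^2\log n/h)$ queries, and a Las Vegas algorithm with $O(n\log n)$ more. Both algorithms are \emph{parameter free}: they need no knowledge of $k$, $f_+$ or $f_-$.

\medskip
\noindent{\bf A Motivating Application.} In entity resolution the clusters are the records of one person or object, and some pairs of entities are far easier to confuse than others. Direct similarity may be useless for two authors with the same name. They may still be told apart by how their records compare with those of \emph{other} authors. Two distributions cannot express either effect. The natural model has a distribution $f_{ij}$ for each pair of clusters, so that about $k^2$ distributions are unknown. Mazumdar and Saha note that they could not extend their algorithm to unknown $f_{ij}$ \cite[Remark 1]{MS}, and they pose the complete understanding of this model as an open problem \cite[Appendix B]{MS}. There are two questions here. Which property of the distributions governs the query complexity? And what does it cost not to know them? We answer both.

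\medskip
\noindent{\bf Connection to community detection.} Without queries, this is the general labeled stochastic block model. For a constant number of linear-size communities, exact recovery is governed by a divergence between rows of the parameter matrix, and the threshold can be reached without knowing the parameters \cite{AS1,AS2,YP}. Our quantity $D_{ij}$ below is a Hellinger version of that divergence. We allow any number of clusters of any sizes, and then knowing the parameters can be worth a polynomial factor.

\medskip
\noindent{\bf Other related works.} Queries in block models with few communities are studied in \cite{GEAO,BMOT}, noisy oracles in \cite{MS2,TKVT}, and rounds of adaptivity in \cite{CDS}. We know of no earlier bounds for arbitrary $f_{ij}$ beyond the sketch in \cite[Remark 1]{MS}, which assumes known parameters and uses only the divergences $\cH^2(f_{ii}\|f_{ij})$.

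Our proofs borrow several ideas. Testing the label of one element given all the others is the starting point of the lower bound of \cite{MS}. Guessing in order of posterior probability goes back to Massey \cite{Mas}, and summing leave-one-out errors along a random order to \cite{HLW}. We count costs pair by pair, as in the analysis of move-to-front lists \cite{BM}, and we rank by the number of pairwise wins, as in \cite{BBB}. Our basic test is the $\ell_2$ classifier for large alphabets \cite{KTWV,HM,GP}, with weights in the spirit of the flattening technique \cite{DK}. The main new tool is a multiscale procedure in which clusters that are hard to tell apart pool their samples (Lemma~\ref{lem:sep}).

\medskip
\noindent{\bf Contributions.} We study the following problem.

\begin{problem}
A hidden labeling $\sigma:V\to[k]$ defines clusters $V_i=\sigma^{-1}(i)$ of arbitrary sizes $n_i\ge0$. A query $(u,v)$ reveals whether $\sigma(u)=\sigma(v)$. The \emph{model} $F=(f_{ij})$ is a symmetric $k\times k$ matrix of distributions on an alphabet of fixed size $q$. We are given $W=(w_{uv})$, with one independent entry $w_{uv}\sim f_{\sigma(u)\sigma(v)}$ for each pair of distinct elements. The goal is to output the partition of $V$ into clusters, using few adaptive queries.
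\end{problem}

The cost of an algorithm on an input is its expected number of queries. A \emph{Monte Carlo} algorithm errs with probability at most $1/10$ on every input, and a \emph{Las Vegas} algorithm never errs. Let $Q(n,F)$ be the least worst-case cost, over inputs with at most $n$ elements, of a Monte Carlo algorithm that knows $F$ and has unlimited running time. We assume $2\le k\le n$. Constants may depend on $q$, and $\tilde O,\tilde\Theta$ hide powers of $\log n$.

Merely verifying a partition into $k$ clusters takes $n-k$ positive and $\binom k2$ negative answers. We therefore treat $n+k^2$ as a base cost. A term linear in $n$ is in fact necessary for every parameter-free algorithm, even a Monte Carlo one (Observation~\ref{obs:linear}).

Write $\cH^2(f\|g)=\frac12\sum_a(\sqrt{f(a)}-\sqrt{g(a)})^2$ and $n_{ij}=\min\{n_i,n_j\}$, and define
\[
D_{ij}=\sum_{l=1}^k n_l\,\cH^2(f_{il}\|f_{jl}),\qquad
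\phi_{ij}=\frac{n_{ij}}{1+D_{ij}},\qquad
\Phi=\sum_{i<j}\phi_{ij}.
\]
Let $\Phi^*(n,F)$ be the maximum of $\Phi$ over all cluster sizes with $\sum_i n_i\le n$.

\medskip
\noindent{\bf Upper Bounds (Algorithms).} We make no assumption on the $f_{ij}$. They may be sparse, have different supports, or coincide.

\begin{theorem}\label{thm:known}
For every $F$ there is a Las Vegas algorithm, which knows $F$ but not the cluster sizes, with cost $n+O((k^2+\Phi)\log n)$ on every input with at most $n$ elements.
\end{theorem}

\begin{theorem}\label{thm:free}
There is a polynomial-time Las Vegas algorithm, which knows neither $k$ nor $F$, whose cost on every input with $n$ elements is
\[
n+O\big((k^2+\Phi+k\,\Phi^{2/3})\log^2 n\big).
\]
Its cost is also $n+O\big(\log^2 n\sum_{i<j}1/h_{ij}\big)$, where $h_{ij}=\max\{\cH^2(f_{ii}\|f_{ij}),\cH^2(f_{jj}\|f_{ij})\}$.
\end{theorem}

The second bound answers the question of \cite[Remark 1]{MS} as it was asked. The first also uses the information carried by third clusters. If the number of clusters is known and their sizes are comparable, a Monte Carlo variant removes the term $n$ (Corollary~\ref{cor:mc}).

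\medskip
\noindent{\bf Lower Bounds.} Theorem~\ref{thm:known} is nearly optimal for each individual model.

\begin{theorem}\label{thm:lb}
For every $F$ and $n$,
\[
Q(n,F)\ge\frac{\Phi^*(n,F)-32k^2}{160(1+\log_2 n)}.
\]
Hence $n+k^2+Q(n,F)=\tilde\Theta\big(n+k^2+\Phi^*(n,F)\big)$.
\end{theorem}

With two distributions, $D_{ij}=(n_i+n_j)h$ and $\Phi^*=\Theta(\min\{nk,k^2/h\})$, which is the rate in \cite{MS}. The next theorem gives side information that is valuable to an algorithm that knows the model, and of no use to one that does not.

\begin{theorem}\label{thm:price}
Let $k$ be sufficiently large and $k^{4/3}\le n\le k^2$. There is a family $\cF$ of models with $k$ labels and a binary alphabet such that:
\begin{enumerate}
\item[(a)] every $F\in\cF$ has $\Phi^*(n,F)=O(n^{3/2}\log n)$ and $Q(n,F)=O(n^{3/2}\log^2n)$;
\item[(b)] an algorithm that is Monte Carlo for all $F\in\cF$ has cost at least $n(k-1)/8$ for some $F\in\cF$ and some input with $n$ elements.
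\end{enumerate}
\end{theorem}

Here $n^{3/2}$ ranges over $[k^2,k^3]$ and $nk=k(n^{3/2})^{2/3}$. So the term $k\Phi^{2/3}$ is needed, up to logarithms, on the whole range where it dominates. Together the theorems determine the price of being parameter free.

\begin{corollary}\label{cor:price}
For every $F$, the cost of the algorithm of Theorem~\ref{thm:free} is at most $O(k^{1/3}\log^3 n)$ times $n+k^2+Q(n,F)$. If $n\ge k^3$, the factor is $O(\log^3n)$. No parameter-free algorithm, even a Monte Carlo one with unlimited time, guarantees a factor $o(k^{1/3}/\log^2k)$.
\end{corollary}

\begin{proof}
Put $Q_+=k^2+Q(n,F)$. By Theorems~\ref{thm:free} and~\ref{thm:lb}, the cost is $n+O((Q_++kQ_+^{2/3})\log^3n)$. Since $Q_+\ge k^2$, we have $kQ_+^{2/3}\le k^{1/3}Q_+$. If $n\ge k^3$, then $kQ_+^{2/3}\le n+Q_+$. For the last claim take $n=\lceil k^{4/3}\rceil$ in Theorem~\ref{thm:price}.
\end{proof}

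\noindent{\bf Dependent side information.} Scores computed from attributes are not independent, and our last result does not need them to be. A \emph{consistent model} assigns a law of $W$ to every labeling $\sigma:V\to[k]$ of every finite set, subject to one rule: the law of the submatrix on distinct elements $u_1,\dots,u_M$ depends only on $\sigma(u_1),\dots,\sigma(u_M)$. For example, each element may receive attributes independently, from a distribution that depends on its cluster, and $w_{uv}$ may be any symmetric function of the attributes of $u$ and $v$.

Fix cluster sizes $\mathbf n=(n_1,\dots,n_k)$ and draw $M$ elements without replacement. Let $\pi$ be the posterior distribution of the label of the last one, given the labels of the first $M-1$ and the submatrix on all $M$. Define
\[
g(\mathbf n,M)=\avg\sideset{}{'}\sum_{i<j}\min\{\pi_i,\pi_j\},\qquad
\Gamma(n)=\max\Big\{M\,g(\mathbf n,M):\ M\le\sum_in_i\le n\Big\}.
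\]
The prime restricts the sum to labels that occur among the other $M-1$ elements. The definition of $\Gamma$ involves no interaction.

\begin{theorem}\label{thm:general}
In every consistent model, each Las Vegas algorithm has cost at least $\Gamma(n)/2$ on some input with at most $n$ elements. Some Las Vegas algorithm that knows the model has cost $n+O((k^2+\Gamma(n))\log n)$ on all such inputs.
\end{theorem}

This algorithm takes the elements in random order and tries the existing clusters in a ranked order. Thus, beyond the base cost, no zero-error strategy beats this simple scheme by more than a logarithmic factor, whatever the similarity function.

\medskip
\noindent{\bf Organization.} Section~\ref{sec:lb} proves the lower bounds. Section~\ref{sec:known} treats known models, and Sections~\ref{sec:sep}--\ref{sec:analysis} give the parameter-free algorithm and its analysis.

\section{Lower Bounds (Proofs of Theorems \ref{thm:lb} and \ref{thm:price})}\label{sec:lb}

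We use the following standard facts. The total variation distance satisfies $\|P-P'\|_{TV}\le\sqrt2\,\cH(P\|P')$. The divergence $\cH^2$ is jointly convex. For product distributions $1-\cH^2$ is multiplicative, so $\cH^2$ is subadditive.

Fix an algorithm, an element $x$, and a labeling $\tau$ of the other elements. Consider the input in which $\sigma(x)=i$. Let $P_i$ be the law of $W$ on this input; it may be a mixture over several models. Let $e_i$ be the probability of error, and let $a_{ij}$ be the probability that $x$ is queried with some element of $\tau^{-1}(j)$. The next lemma lets us charge each pair of clusters separately.

\begin{lemma}\label{lem:pair}
If $i\ne j$ both occur in $\tau$, then for all $\alpha,\beta\ge0$,
\[
\alpha(a_{ij}+e_i)+\beta(a_{ji}+e_j)\ge\int\min\{\alpha\,dP_i,\ \beta\,dP_j\}.
\]
\end{lemma}

\begin{proof}
Fix $W$ and the coins of the algorithm, and compare the runs with $\sigma(x)=i$ and $\sigma(x)=j$. They agree until $x$ is first queried with an element of label $i$ or $j$. If that element has label $j$, the event counted by $a_{ij}$ occurs in the first run. If it has label $i$, the event counted by $a_{ji}$ occurs in the second. If there is no such query, the runs are identical. The two partitions differ, so one of the runs errs. In every case one of the four events occurs. Now integrate against $\min\{\alpha\,dP_i,\beta\,dP_j\}$ and average over the coins.
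\end{proof}

Let $\sigma$ be an exchangeable random labeling of $M$ elements, and put $p_i=\Pr(\sigma(x)=i\mid\tau)$. For each element, count the clusters other than its own with which it is queried. A query adds at most two to the total. Therefore
\begin{equation}\label{eq:count}
\avg[\text{queries}]\ge\frac M2\,\avg_\tau\sideset{}{'}\sum_{i<j}(p_ia_{ij}+p_ja_{ji}).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:general}, lower bound]
Draw the $M$ labels without replacement from a population with sizes $\mathbf n$. Apply Lemma~\ref{lem:pair} with $e_i=e_j=0$, $\alpha=p_i$ and $\beta=p_j$. Its right side is $\avg[\min\{\pi_i,\pi_j\}\mid\tau]$, so \eqref{eq:count} is at least $Mg(\mathbf n,M)/2$.
\end{proof}

For Monte Carlo algorithms we take independent labels with law $p$, and write $p_{ij}=\min\{p_i,p_j\}$. The probability that $i$ or $j$ is missing from $\tau$ is at most $2(1-p_{ij})^{M-1}\le2e^{1-Mp_{ij}}$. When both occur, Lemma~\ref{lem:pair} with $\alpha=\beta=1$ gives $a_{ij}+a_{ji}\ge\frac45-\|P_i-P_j\|_{TV}$. So \eqref{eq:count} implies
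\begin{equation}\label{eq:mc}
\avg[\text{queries}]\ge\frac M2\sum_{i<j}p_{ij}\,\max\Big\{0,\ \frac45-2e^{1-Mp_{ij}}-\avg_\tau\|P_i-P_j\|_{TV}\Big\}.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:lb}]
Take sizes that attain $\Phi^*(n,F)$, with total $N\le n$, and put $p_i=n_i/N$. Let $M\le N$ and $t=M/N$. Only the row of $x$ distinguishes $P_i$ from $P_j$, so subadditivity gives $\avg_\tau\cH^2(P_i\|P_j)\le tD_{ij}$. Hence $\avg_\tau\|P_i-P_j\|_{TV}\le\sqrt{2tD_{ij}}$.

Call a pair \emph{active} at $M$ if $tn_{ij}\ge4$ and $tD_{ij}\le1/8$. For an active pair the maximum in \eqref{eq:mc} is at least $\frac45-2e^{-3}-\frac12\ge\frac15$. Thus, for every $M\le N$,
\[
Q(n,F)\ge\frac1{10}\sum_{\{i,j\}\text{ active at }M}t\,n_{ij}.
\]
If $\phi_{ij}\ge64$, then some power of two $M\le N$ satisfies $\frac1{16}<t(1+D_{ij})\le\frac18$. At this $M$ the pair is active and $tn_{ij}\ge\phi_{ij}/16$. Summing over the powers of two gives
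\[
(1+\log_2n)\,Q(n,F)\ge\frac1{160}\Big(\Phi^*(n,F)-64\binom k2\Big).
\]
This proves the inequality. The second claim follows from it and Theorem~\ref{thm:known}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:price}]
We spread the difference between any two clusters thinly over all $k$ columns of $F$. An algorithm can add up these small signals only if it knows their signs.

\smallskip
\noindent{\bf Step 1: The family.} Let $\epsilon^2=k/(100\,n^{3/2})$. Let $\xi$ be a symmetric $k\times k$ matrix with zero diagonal and independent uniform signs above the diagonal. In the model $F_\xi$, the distribution $f_{ij}$ is supported on $\{\pm1\}$ and has mean $\epsilon\xi_{ij}$.

For $S\subseteq[k]$ and distinct $i,j\in S$, say that $i$ is \emph{close to $j$ in $S$} if $\xi_{il}\ne\xi_{jl}$ for fewer than $|S|/8$ indices $l\in S$. Put $b=\lceil64\ln k\rceil$. Call $\xi$ \emph{good} if, for all $S$ and $j\in S$, at most $2b+2$ indices are close to $j$ in $S$. Let $\cF=\{F_\xi:\xi\text{ good}\}$.

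If $\xi$ is not good, there are a set $S$ of size $r>2b+2$, an index $j\in S$, and a set $I$ of $b$ indices close to $j$ in $S$. The indicators of $\xi_{il}\ne\xi_{jl}$, for $i\in I$ and $l\in S\setminus(I\cup\{j\})$, are at least $br/2$ independent fair bits. Their sum is below $br/8$. By Hoeffding's inequality this has probability at most $e^{-br/16}\le k^{-4r}$. There are at most $k^{3r}$ choices of $(S,j,I)$ with $|S|=r$. So $\xi$ is good with probability $1-o(1)$ as $k\to\infty$.

\smallskip
\noindent{\bf Step 2: Each model is easy when it is known.} Let $\xi$ be good, take any cluster sizes, and reorder the labels so that $n_1\ge\dots\ge n_k$. If $\xi_{il}\ne\xi_{jl}$, then $\|f_{il}-f_{jl}\|_{TV}\ge\epsilon/2$, and so $\cH^2(f_{il}\|f_{jl})\ge\epsilon^2/8$. For $i<j$, let $s_{ij}$ be the number of $l\le j$ with $\xi_{il}\ne\xi_{jl}$. The index $l=j$ shows that $s_{ij}\ge1$. We have $D_{ij}\ge n_js_{ij}\epsilon^2/8$, and hence $\phi_{ij}\le8/(\epsilon^2s_{ij})$.

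For fixed $j$, goodness with $S=[j]$ gives $\sum_{i<j}1/s_{ij}\le2b+2+8$. Therefore $\Phi=O(k\log k/\epsilon^2)=O(n^{3/2}\log n)$. Since $k^2\le n^{3/2}$, part (a) follows from Theorem~\ref{thm:known}.

\smallskip
\noindent{\bf Step 3: The signs cannot be learned well enough.} Let $G^s_\pm$ be the law of $s$ independent signs with mean $\pm\epsilon$. Put $G^s=(G^s_++G^s_-)/2$ and $\gamma_s=(G^s_+-G^s_-)/(G^s_++G^s_-)$. Then
\begin{equation}\label{eq:gamma}
\avg_{G^s}\gamma_s^2=\frac12\sum\frac{(G^s_+-G^s_-)^2}{G^s_++G^s_-}\le2\cH^2(G^s_+\|G^s_-)\le2s\big(1-\sqrt{1-\epsilon^2}\big)\le2s\epsilon^2.
\end{equation}

Let $\xi$ be random, and not yet conditioned on being good. Fix $x$ and $\tau$, and put $m_l=|\tau^{-1}(l)|$. The submatrix $W'$ without $x$ has the same law under every $P_i$. Given $W'$, the signs are independent. For $l\ne i$, the conditional mean $\zeta_{il}$ of $\xi_{il}$ is $\gamma_{m_im_l}$ evaluated at the block of $W'$ between labels $i$ and $l$. By \eqref{eq:gamma}, $\avg\zeta_{il}^2\le2m_im_l\epsilon^2$.

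Under $P_i$, given $W'$, the vectors $y_l=(w_{xu})_{\tau(u)=l}$ are independent. The vector $y_i$ is uniform, and for $l\ne i$ the law of $y_l$ is $(1+\zeta_{il}\gamma_{m_l})G^{m_l}$. We compare these laws under $P_i$ and $P_j$. For $l\notin\{i,j\}$, the inequality $|\sqrt{1+z}-1|\le|z|$ and \eqref{eq:gamma} bound their squared Hellinger divergence by $(\zeta_{il}^2+\zeta_{jl}^2)\cdot2m_l\epsilon^2$. For $l\in\{i,j\}$, convexity and subadditivity bound it by $m_l\epsilon^2$. Averaging over $W'$,
\[
\cH^2(P_i\|P_j)\le(m_i+m_j)\Big(\epsilon^2+4\epsilon^4\sum_{l\ne i,j}m_l^2\Big).
\]

\smallskip
\noindent{\bf Step 4: Counting queries.} Give the $n$ elements independent uniform labels, and put $m=n/k\ge k^{1/3}$. For $l\ne i$ we have $\avg m_i\le m$ and $\avg[m_im_l^2]\le m^3+m^2\le2m^3$. So
\[
\avg_\tau\cH^2(P_i\|P_j)\le2m\epsilon^2+16km^3\epsilon^4=\frac{2}{100\sqrt n}+\frac{16}{10^4}\le\frac1{50},
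\]
and $\avg_\tau\|P_i-P_j\|_{TV}\le\frac15$. Now condition on $\xi$ being good. This moves each $P_i$ by $o(1)$ in total variation, and it ensures that $e_i\le1/10$. By \eqref{eq:mc}, the average cost is at least
\[
\frac n2\binom k2\frac1k\Big(\frac35-o(1)\Big)\ge\frac{n(k-1)}8 .\qedhere
\]
\end{proof}

Finally, the sublinear parameter-free algorithm of \cite{MS} has no analogue in the general model.

\begin{observation}\label{obs:linear}
An algorithm that is Monte Carlo for all $k$ and $F$ has cost at least $\frac25(n-k)$ on every input with $n$ elements and $k$ clusters.
\end{observation}

\begin{proof}
Let $x$ lie in a cluster $V_i$ with at least two elements. Add a label $i'$ whose row and column in $F$ copy those of $i$, and move $x$ to it. The partition changes, but the law of $W$ does not, and only queries that involve $x$ can have different answers. So $x$ is queried with probability at least $4/5$. There are at least $n-k$ such elements, and a query involves two elements.
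\end{proof}

\section{Algorithms}

All our algorithms take the elements in a uniformly random order. For each new element they rank the existing clusters, and query one member of each cluster in that order until an answer is positive. If no answer is positive, they open a new cluster. The output is always correct, and there are fewer than $n$ positive answers. The first elements of the clusters receive at most $\binom k2$ negative answers in total. It remains to bound the other negative answers.

The partition of each prefix of the order does not depend on the rankings or on $W$. We may therefore condition on the order without changing the law of $W$.

We use Hoeffding's comparison theorem \cite[Theorem 4]{Hoe}: a continuous convex function of a sample sum has no larger expectation under sampling without replacement than with replacement. Let $Z$ be a sum of independent $[0,1]$-valued variables, or the sum of a sample without replacement from numbers in $[0,1]$. Bernstein's inequality gives, for all $\Lambda>0$,
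\begin{equation}\label{eq:chernoff}
\Pr\big(|Z-\avg Z|\ge(\avg Z+\Lambda)/3\big)\le2e^{-\Lambda/20}.
\end{equation}

\subsection{Known Models (Theorems \ref{thm:known} and \ref{thm:general})}\label{sec:known}

We would like to rank by posterior probability. But the sizes are unknown, and the oracle does not say which label a cluster has. We learn both with the Hedge algorithm of Freund and Schapire \cite[Theorem 2, with $\beta=1/2$]{FS}. Suppose that $E$ experts suffer losses in $[0,k]$, and in each round we follow an expert with probability proportional to $2^{-(\text{its past loss})/k}$. Then, for every sequence of losses, our expected total loss is at most twice that of the best expert, plus $2k\ln E$.

\begin{lemma}\label{lem:hedge}
In every consistent model there is a Las Vegas algorithm whose cost, on an input with sizes $\mathbf n$ of total $N\le n$, is at most $N+2\sum_{M=1}^Ng(\mathbf n,M)+O(k^2\log n)$.
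\end{lemma}

\begin{proof}
An expert consists of a guess of $\mathbf n$ and a permutation of $[k]$, which assigns labels to the clusters in their order of discovery. There are $E\le(n+1)^kk!$ experts. For the $M$th element, an expert ranks the existing clusters by the posterior $\pi$ computed from its guesses. It breaks ties by order of discovery, and uses that order if the posterior is undefined. Its loss is the number of negative answers that its ranking would receive. Once the element is placed, we know the losses of all experts, and they do not depend on which expert we followed. So we can run Hedge, and $2k\ln E=O(k^2\log n)$.

For every order, some expert guesses correctly, and so ranks by the true posterior at every step. Consider two existing clusters $i,j$ at step $M$. This ranking tries one of them before the other, and it pays for the pair exactly when the element belongs to the later one. The conditional probability of this event is $\min\{\pi_i,\pi_j\}$. So the expected loss of the best expert is at most $\binom k2+\sum_Mg(\mathbf n,M)$.
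\end{proof}

Since $g(\mathbf n,M)\le\Gamma(n)/M$, this completes the proof of Theorem~\ref{thm:general}.

\begin{proof}[Proof of Theorem~\ref{thm:known}]
Fix $i<j$, and let $g_M=\avg\min\{\pi_i,\pi_j\}$ at step $M$. Since $\avg\pi_i=n_i/N$, we have $g_M\le n_{ij}/N$. Next, put $\eta_u=\cH^2(f_{i\sigma(u)}\|f_{j\sigma(u)})\in[0,1]$, so that $\sum_{u\in V}\eta_u=D_{ij}$. Given the labels $\tau$ of the first $M-1$ elements, in the notation of Section~\ref{sec:lb},
\[
\avg[\min\{\pi_i,\pi_j\}\mid\tau]\le\int\sqrt{dP_i\,dP_j}=\prod_u(1-\eta_u)\le e^{-\sum_u\eta_u},
\]
where $u$ runs over those elements. By Hoeffding's comparison theorem and $e^{-\eta}\le1-\eta/2$ on $[0,1]$, we get $g_M\le e^{-(M-1)D_{ij}/(2N)}$. This is at most $1/n$ once $M-1\ge2N\ln n/D_{ij}$. Using the first bound for smaller $M$,
\[
\sum_Mg_M\le\min\Big\{n_{ij},\ 2+\frac{2n_{ij}\ln n}{D_{ij}}\Big\}\le2+4\phi_{ij}\ln n.
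\]
Sum over the pairs and apply Lemma~\ref{lem:hedge}.
\end{proof}

\subsection{Separating Many Unknown Distributions}\label{sec:sep}

The parameter-free algorithm describes an element by counting how often each similarity value occurs between it and some known members of each cluster. This subsection shows how to classify such vectors from few examples.

Call a random vector $X\in\mathbb N^d$ with mean $\mu$ a \emph{count vector} if each coordinate is a sum of independent Bernoulli variables, and
\begin{equation}\label{eq:var}
\Var\langle z,X\rangle\le\sum_{c=1}^d z_c^2\mu_c\qquad\text{for all }z\in\mathbb R^d.
\end{equation}
We have at most $n$ \emph{classes}. Class $i$ is an unknown distribution of count vectors with mean $\mu_i\in[0,n]^d$, where $d\le qn$, and we receive independent samples from it. Fix an integer $1\le m\le n$, and put
\[
R=\max\{1,\sqrt{d/m}\},\qquad K=2\cdot10^6.
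\]
Let $L$ be the least power of two above $C_0\log n$, for a large constant $C_0$. ``With high probability'' means with failure probability $n^{O(1)}e^{-\Omega(L)}$. For large $C_0$, all the events of this kind that we use hold together with probability at least $1-n^{-2}$. A classifier for $\{i,j\}$ is \emph{reliable} if it errs with probability at most $1/4$ on a fresh sample from either class.

From about $m$ samples per class, we want reliable classifiers for the pairs with $\|\sqrt{\mu_i}-\sqrt{\mu_j}\|_2^2\gg R$. This is the known rate for nearly uniform distributions, but it fails for two general discrete distributions \cite{GP}. The obstacle is a set of coordinates that are too rare to be located from $m$ samples, yet common enough to drown the signal in still rarer ones. We use the fact that there are many classes. If few classes are confused with $i$, we can afford to query them all. If many are, their pooled samples locate the harmful coordinates.

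For $\kappa>0$ and $x,y\ge0$, define
\[
\rho_\kappa(x,y)=\frac{(x-y)^2}{x+y+\kappa},\qquad\psi_\kappa(x)=\frac x{x+\kappa}.
\]
The function $\rho_\kappa$ is convex, being a square divided by a positive affine function. For vectors and $U\subseteq[d]$, put $\rho_\kappa(x,y;U)=\sum_{c\in U}\rho_\kappa(x_c,y_c)$. Say that $U$ is \emph{$\kappa$-quiet for $i$} if
\[
\sum_{c\in U}\psi_\kappa(\mu_{ic})^2\le16Km.
\]

The subroutine $\Test(i,j,U,\kappa)$, for $\kappa\ge1/m$, uses at most $4mL$ samples from each of the two classes.
\begin{enumerate}
\item Average $mL$ samples of each class to get $\hat\mu_i,\hat\mu_j$. Put $\omega_c=1/(\hat\mu_{ic}+\hat\mu_{jc}+\kappa)$.
\item Build $L$ candidate classifiers, each from fresh samples, as follows. Take averages $\bar X_i,\bar X_j$ of $m$ samples each, and two further samples $X_i',X_j'$. Put $z_c=\omega_c(\bar X_{ic}-\bar X_{jc})$ for $c\in U$, and $z_c=0$ otherwise. On input $X$, the candidate answers $i$ if $\langle z,X-\frac12(X'_i+X'_j)\rangle>0$, and $j$ otherwise.
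\item Try the candidates on $L$ fresh samples of each class. If one has empirical error at most $1/8$ on both classes, return it and declare $\{i,j\}$ \emph{separated}.
\end{enumerate}

\begin{lemma}\label{lem:test}
With high probability the following hold. Any classifier returned by $\Test(i,j,U,\kappa)$ is reliable. If $U$ is $\kappa$-quiet for $i$ and $\rho_\kappa(\mu_i,\mu_j;U)\ge K$, then a classifier is returned.
\end{lemma}

\begin{proof}
By Hoeffding's inequality, all empirical errors in step (3) are within $1/16$ of the true errors, with high probability. This gives the first claim. For the second, it suffices to find a candidate whose two errors are at most $1/16$.

Write $\nu=\mu_i+\mu_j$, $\delta=\mu_i-\mu_j$ and $\rho=\rho_\kappa(\mu_i,\mu_j;U)$. All sums below are over $U$. By \eqref{eq:chernoff} with $\Lambda=mL\kappa\ge L$, with high probability each $\omega_c$ is within a factor two of $1/(\nu_c+\kappa)$. Fix such weights. Then $\omega_c\nu_c\le2$, and $S=\sum\omega_c\delta_c^2$ lies in $[\rho/2,2\rho]$. Since $\nu_c\le2\mu_{ic}+|\delta_c|$, quietness gives
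\[
\sum\omega_c^2\nu_c^2\le4\sum\Big(8\psi_\kappa(\mu_{ic})^2+\frac{2\delta_c^2}{\kappa(\nu_c+\kappa)}\Big)\le m(512K+8\rho).
\]
Let $X$ be a fresh sample from class $i$, and put $Y=X-\frac12(X_i'+X_j')$. Then $Y$ is independent of $z$ and has mean $\delta/2$, so $\avg\langle z,Y\rangle=S/2\ge\rho/4$. Conditioning on $z$ and using \eqref{eq:var},
\begin{align*}
\Var\langle z,Y\rangle&\le\Var\langle z,\delta/2\rangle+2\sum\nu_c\,\avg z_c^2\\
&\le\frac1{4m}\sum\omega_c^2\delta_c^2\nu_c+2\sum\nu_c\omega_c^2\Big(\delta_c^2+\frac{\nu_c}m\Big)\\
&\le\tfrac92S+1024K+16\rho\ \le\ 1049\rho.
\end{align*}
For class $j$ the mean changes sign and the same variance bound holds. By Chebyshev's inequality, the expected error of a candidate on either class is at most $16\cdot1049/\rho<1/100$. By Markov's inequality, both its errors are at most $1/16$ with probability at least $1/2$. The candidates are independent given the weights, so one of them has this property with probability at least $1-2^{-L}$.
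\end{proof}

We now describe the procedure \Sep. Put $\kappa_s=2^s/m$, and let $s_0\ge0$ be least with $\kappa_{s_0}\ge nR$. As $s_0=O(\log n)$, we may assume $5(s_0+2)\le L$. First run $\Test(i,j,\{c\},1)$ for all pairs $i,j$ and all coordinates $c$. Then do the following for each class $i$. Start with $U_{s_0}=[d]$ and with the set $J_{s_0+1}$ of all classes. For $s=s_0,s_0-1,\dots,0$:
\begin{enumerate}
\item[(S1)] Run $\Test(i,j,U_s,\kappa_s)$ for each $j\in J_{s+1}\setminus\{i\}$. Let $J_s$ consist of $i$ and the classes that these tests do not separate from $i$.
\item[(S2)] If $s=0$ or $|J_s|<R$, stop.
\item[(S3)] Take $mL$ samples from every class in $J_s$ and average them all. Let $U_{s-1}$ be the set of $c\in U_s$ at which this average is at most $\kappa_s/R$.
\end{enumerate}
The initial tests share one set of samples. At each level, (S1) and (S3) each use fresh samples, shared by all $i$ and $j$. In total at most $5mL(s_0+2)\le mL^2$ samples per class are used. A pair is \emph{separated} if any test separates it, and we keep one classifier for it.

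\begin{lemma}\label{lem:sep}
With high probability, \Sep\ has the following properties.
\begin{enumerate}
\item[(a)] Every returned classifier is reliable.
\item[(b)] For every $i$, fewer than $\sqrt{d/m}$ of the classes $j$ with $\|\sqrt{\mu_i}-\sqrt{\mu_j}\|_2^2>3KLR$ are not separated from $i$.
\item[(c)] If $(\sqrt{\mu_{ic}}-\sqrt{\mu_{jc}})^2\ge2K$ for some $c$, then $\{i,j\}$ is separated.
\end{enumerate}
\end{lemma}

\begin{proof}
The arguments of each test depend only on earlier samples. So we may assume that the conclusions of Lemma~\ref{lem:test} hold for every call. This gives (a). For (c), a single coordinate is always quiet. The hypothesis implies $\mu_{ic}+\mu_{jc}\ge1$, so $\rho_1(\mu_{ic},\mu_{jc})\ge\frac12(\sqrt{\mu_{ic}}-\sqrt{\mu_{jc}})^2\ge K$.

To prove (b), fix $i$, and let $\bar\mu^s$ be the average of $\mu_j$ over $j\in J_s$. Whenever (S3) is reached, apply \eqref{eq:chernoff} with $\Lambda=|J_s|mL\kappa_s/R\ge L$. With high probability,
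\begin{equation}\label{eq:pool}
\bar\mu^s_c\le\frac{2\kappa_s}R\quad(c\in U_{s-1}),\qquad\bar\mu^s_c\ge\frac{\kappa_s}{2R}\quad(c\in U_s\setminus U_{s-1}).
\end{equation}

\smallskip
\noindent{\bf Step 1: Each $U_s$ is $\kappa_s$-quiet for $i$.} At $s=s_0$ we have $\psi_{\kappa_s}(\mu_{ic})\le1/R$ for all $c$, and $d/R^2\le m$. Suppose that the claim holds at level $s$, and write $\kappa=\kappa_s$. By Lemma~\ref{lem:test} and then convexity,
\begin{equation}\label{eq:close}
\rho_\kappa(\mu_i,\mu_j;U_s)\le K\quad(j\in J_s),\qquad\rho_\kappa(\mu_i,\bar\mu^s;U_s)\le K.
\end{equation}
Since $(x+\kappa)(y+\kappa)\ge\kappa(x+y+\kappa)$, we have
\[
(\psi_\kappa(x)-\psi_\kappa(y))^2\le\frac{(x-y)^2}{(x+y+\kappa)^2}\le m\,\rho_\kappa(x,y).
\]
If the loop continues, \eqref{eq:pool} and \eqref{eq:close} therefore give
\[
\sum_{c\in U_{s-1}}\psi_\kappa(\mu_{ic})^2\le2\sum_{c\in U_{s-1}}\psi_\kappa(\bar\mu^s_c)^2+2Km\le\frac{8d}{R^2}+2Km\le4Km.
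\]
As $\psi_{\kappa/2}\le2\psi_\kappa$, the set $U_{s-1}$ is $\kappa_{s-1}$-quiet. This completes the induction, and \eqref{eq:close} holds at every level that is reached.

\smallskip
\noindent{\bf Step 2: The discarded coordinates carry little signal.} If the loop stops with $|J_s|<R$, then $R>1$ because $i\in J_s$. So $R=\sqrt{d/m}$, and (b) holds. Otherwise the loop reaches $s=0$. Let $j\in J_0$; then $j\in J_s$ for all $s$. We show that $\|\sqrt{\mu_i}-\sqrt{\mu_j}\|_2^2\le3KLR$.

Fix a level $s$ and a coordinate $c$, and write $\kappa=\kappa_s$, $x=\mu_{ic}$ and $y=\mu_{jc}$. Using $(\sqrt x-\sqrt y)^2\le(x-y)^2/(x+y)$, we get
\begin{equation}\label{eq:cases}
(\sqrt x-\sqrt y)^2\le\begin{cases}5R\,\rho_\kappa(x,y)&\text{if }x+y\ge\kappa/(4R),\\ \kappa/(4R)&\text{otherwise.}\end{cases}
\end{equation}
Suppose that $s\ge1$, that $c\in U_s\setminus U_{s-1}$, and that the second case holds. By \eqref{eq:pool}, the number $v=\bar\mu^s_c$ satisfies $x\le v/2$ and $\kappa\le2Rv$. Hence
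\[
\rho_\kappa(x,v)\ge\frac{v^2/4}{(3/2+2R)v}\ge\frac{\kappa}{28R^2},
\]
that is, $\kappa/(4R)\le7R\,\rho_\kappa(x,v)$. By \eqref{eq:close}, the set $U_s\setminus U_{s-1}$ thus contributes at most $5KR+7KR$ to $\|\sqrt{\mu_i}-\sqrt{\mu_j}\|_2^2$. By \eqref{eq:cases} and \eqref{eq:close} at $s=0$, the set $U_0$ contributes at most $5KR+d/(4mR)\le12KR$. These sets partition $[d]$, so the total is at most $12KR(s_0+1)\le3KLR$.
\end{proof}

\subsection{The Parameter-Free Algorithm}\label{sec:free}

The first element of the random order opens a cluster. The rest are handled in epochs $T=1,2,4,\dots$, with $T<n$. At the start of epoch $T$, the first $T$ elements have been clustered. If $T<2L$, we skip Phases 1 and 2 and settle no pair.

\medskip
\noindent{\bf Phase 1. Profiles.} Split the first $T/2$ elements into $L$ consecutive blocks of equal size. For a block $B$ and an element $u$ outside the first $T/2$, define the \emph{profile}
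\[
X^B_u(l,a)=|\{v\in B\cap V_l:\ w_{uv}=a\}|.
\]
Here $l$ runs over the clusters found so far and $a$ over the alphabet, so the dimension is $d\le qk$. The elements in positions $T/2+1,\dots,T$ are the \emph{training elements}.

\medskip
\noindent{\bf Phase 2. Training.} For each block $B$ and each $m=1,2,4,\dots$, run \Sep\ on the clusters with at least $mL^2$ training elements, using their profiles $X^B_u$ as samples. A pair is \emph{separated in $B$} if one of these runs separates it, and we keep one classifier for the pair and the block. A pair is \emph{settled} in this epoch if it is separated in at least $L/2$ blocks.

\medskip
\noindent{\bf Phase 3. Querying.} Take the elements $u$ in positions $T+1,\dots,\min\{2T,n\}$ in turn. Hold a \emph{duel} between every two existing clusters. If the pair is settled, the winner is chosen by a majority vote of its classifiers, each applied to the profile $X_u^B$ of its own block. Otherwise the winner is the cluster that received an element more recently. Query the clusters in increasing order of the number of duels lost.

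\subsection{Analysis}\label{sec:analysis}

The running time is polynomial. Call a duel a \emph{mistake} if the true cluster of $u$ takes part in it and loses.

\begin{observation}\label{obs:duel}
If the cluster of $u$ already exists and $r$ mistakes are made on $u$, then $u$ receives at most $2r$ negative answers.
\end{observation}

\begin{proof}
Suppose that $s$ clusters are queried, including the true one. Each has lost at most $r$ duels. So $\binom s2\le sr$, and $s-1\le2r$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:free}]
By Observation~\ref{obs:duel} it suffices to count mistakes. The algorithm never asks more than $n^2$ queries, so we may assume that all our high-probability events hold. We ignore empty clusters.

\smallskip
\noindent{\bf Step 1: Settled pairs make no mistakes.} Condition on the order. For a fixed block $B$, the profiles of different elements are independent. Those of elements of $V_i$ have a common law, with mean $\mu_i^B(l,a)=|B\cap V_l|\,f_{il}(a)$. They are count vectors, because $\langle z,X_u^B\rangle=\sum_{v\in B}z(\sigma(v),w_{uv})$ is a sum of independent terms whose second moments add up to the right side of \eqref{eq:var}. So Lemma~\ref{lem:sep} applies, and all classifiers are reliable. The profiles of a new element in different blocks are independent of each other and of the training data. By Hoeffding's inequality, a majority vote is wrong or tied with probability at most $e^{-L/16}$. So with high probability no settled pair makes a mistake.

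\smallskip
\noindent{\bf Step 2: The random order.} Consider epoch $T$ and put $t=T/n$. By \eqref{eq:chernoff} with $\Lambda=L$, the following hold with high probability for all $i,j$; the last three are for $T\ge2L$ and all blocks $B$.
\begin{enumerate}
\item[(i)] At most $3tn_i+L$ of the first $\min\{2T,n\}$ elements lie in $V_i$.
\item[(ii)] The cluster $V_i$ has at least $(tn_i-L)/3$ training elements.
\item[(iii)] $|B\cap V_i|\ge tn_i/(3L)-L/3$.
\item[(iv)] $\big\|\sqrt{\mu_i^B}-\sqrt{\mu_j^B}\big\|_2^2=2\sum_{v\in B}\cH^2(f_{i\sigma(v)}\|f_{j\sigma(v)})\ge2tD_{ij}/(3L)-L$.
\end{enumerate}
Write $y=tn_{ij}$. An unsettled pair makes a mistake only where the subsequence of the order formed by $V_i\cup V_j$ switches from one cluster to the other. Each switch involves an element of the smaller cluster, and each element is involved in at most two switches. By (i), an unsettled pair makes at most
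\begin{equation}\label{eq:unsettled}
6y+2L
\end{equation}
mistakes in the epoch. Note that $y$ doubles from one epoch to the next.

\smallskip
\noindent{\bf Step 3: Early epochs.} For a large constant $C_1$, call the pair \emph{ripe} in this epoch if
\[
y\ge C_1L^2\big(1+\phi_{ij}+k^{1/3}\phi_{ij}^{2/3}\big).
\]
By \eqref{eq:unsettled}, a pair makes $O(L^2(1+\phi_{ij}+k^{1/3}\phi_{ij}^{2/3}))$ mistakes before it is ripe. H\"older's inequality gives $\sum_{i<j}\phi_{ij}^{2/3}\le k^{2/3}\Phi^{2/3}$. So there are $O(L^2(k^2+\Phi+k\Phi^{2/3}))$ such mistakes in total.

\smallskip
\noindent{\bf Step 4: Few ripe pairs are unsettled.} Consider a ripe pair with $n_i\le n_j$, so that $y=tn_i$ and $T\ge y\ge2L$. Let $m\ge1$ be the power of two with $y/8<mL^2\le y/4$. It depends only on $i$ and $T$. By (ii), both clusters take part in the runs of \Sep\ with parameter $m$. In these runs $R\le1+\sqrt{8qkL^2/y}$.

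Ripeness and $t\le1$ imply $1+D_{ij}=n_{ij}/\phi_{ij}\ge C_1$. Hence $D_{ij}\ge1$ and $tD_{ij}\ge y/(2\phi_{ij})$. Ripeness also gives
\[
\frac y{L^2\phi_{ij}}\ge\max\Big\{C_1,\ C_1^{3/2}\sqrt{kL^2/y}\Big\}.
\]
So, for large $C_1$, (iv) shows that in every block
\[
\Big\|\sqrt{\mu_i^B}-\sqrt{\mu_j^B}\Big\|_2^2\ge L\Big(\frac y{3L^2\phi_{ij}}-1\Big)>3KLR.
\]

Now fix $i$ and $T$, and consider all $j$ with $n_j\ge n_i$ for which $\{i,j\}$ is ripe. By Lemma~\ref{lem:sep}(b), in each block fewer than $\sqrt{qk/m}$ of them are not separated from $i$. An unsettled pair is not separated in more than half of the blocks. So at most $2\sqrt{qk/m}$ of these pairs are unsettled, and none are if $m\ge qk$. By \eqref{eq:unsettled}, together they make $O(L^2\sqrt{km})$ mistakes in the epoch. Since $m$ doubles with $T$, the sum over all epochs with $m<qk$ is $O(kL^2)$. Summing over $i$ gives $O(k^2L^2)$. This proves the first bound of the theorem.

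\smallskip
\noindent{\bf Step 5: The second bound.} Suppose that $y\ge C_1L^2/h_{ij}$, and say $h_{ij}=\cH^2(f_{ii}\|f_{ij})$. By (ii), both clusters take part in the runs with $m=1$. In any block, the $q$ coordinates $(i,a)$ contribute $2|B\cap V_i|\,h_{ij}$ to the squared distance in (iv). By (iii), this is at least $2Kq$. So Lemma~\ref{lem:sep}(c) applies in every block, and the pair is settled. By \eqref{eq:unsettled}, the pair makes $O(L^2/h_{ij})$ mistakes over the whole run.
\end{proof}

\begin{corollary}\label{cor:mc}
Suppose that the number $k$ of nonempty clusters is known. There is a polynomial-time algorithm, which does not know $F$, with error probability at most $n^{-2}$ and cost
\[
O\big((\beta(k^2+\Phi)+k\Phi^{2/3})\log^2n\big),
\]
where $\beta$ is the ratio of the largest cluster size to the smallest.
\end{corollary}

\begin{proof}
Add one rule to Phase 3. If a cluster belongs to $k-1$ settled pairs and wins all their duels, put $u$ in it without a query. When no settled pair makes a mistake, this cluster is the true one, so the algorithm builds the same clusters as before and receives no more negative answers.

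By Step 4 and $k^{1/3}\phi_{ij}^{2/3}\le k+\phi_{ij}$, the pair $\{i,j\}$ is settled whenever $tn_{ij}\ge C_2L^2(k+\phi_{ij})$, for a large constant $C_2$. So elements of $V_i$ need no query once $tn_i\ge C_2\beta L^2(k+\max_{j\ne i}\phi_{ij})$. By (i), the number of positive answers is $O(\beta L^2(k^2+\Phi))$.
\end{proof}

\noindent{\bf Discussion.} The query complexity of clustering with side information splits into one binary classification problem for each pair of clusters. For independent scores, a pair costs about $\phi_{ij}$ queries when the model is known, and up to about $k^{1/3}\phi_{ij}^{2/3}$ more when it has to be learned.

Some questions remain. Our bounds leave logarithmic gaps, and they do not determine the Monte Carlo complexity of a known model below $n+k^2$. The algorithm of Theorem~\ref{thm:known} takes time exponential in $k$, because it must match the discovered clusters to the rows of $F$. We do not know whether a polynomial-time algorithm that is given $F$ can always avoid the term $k\Phi^{2/3}$. Finally, it would be useful to evaluate $\Gamma(n)$, and the price of being parameter free, for the attribute-based similarities used in entity resolution.

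\begin{thebibliography}{99}

\bibitem{AS1} E.~Abbe and C.~Sandon. Community detection in general stochastic block models: fundamental limits and efficient algorithms for recovery. In \emph{FOCS}, 2015.

\bibitem{AS2} E.~Abbe and C.~Sandon. Recovering communities in the general stochastic block model without knowing the parameters. In \emph{NIPS}, 2015.

\bibitem{BBB} M.-F.~Balcan, N.~Bansal, A.~Beygelzimer, D.~Coppersmith, J.~Langford, and G.~B.~Sorkin. Robust reductions from ranking to classification. \emph{Machine Learning}, 72:139--153, 2008.

\bibitem{BMOT} S.~Basu, M.~Mukherjee, L.~Oettershagen, and S.~Thejaswi. Query-limited community recovery in stochastic block models. arXiv:2606.02055, 2026.

\bibitem{BM} J.~L.~Bentley and C.~C.~McGeoch. Amortized analyses of self-organizing sequential search heuristics. \emph{Commun. ACM}, 28(4):404--411, 1985.

\bibitem{CDS} D.~Chakrabarty, A.~Dudeja, and D.~Saulpic. Randomized algorithms for learning partitions with near optimal query complexity in constant rounds. arXiv:2608.02176, 2026.

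\bibitem{DKMR} S.~Davidson, S.~Khanna, T.~Milo, and S.~Roy. Top-$k$ and clustering with noisy comparisons. \emph{ACM Trans. Database Syst.}, 39(4), 2014.

\bibitem{DK} I.~Diakonikolas and D.~M.~Kane. A new approach for testing properties of discrete distributions. In \emph{FOCS}, 2016.

\bibitem{FS} Y.~Freund and R.~E.~Schapire. A decision-theoretic generalization of on-line learning and an application to boosting. \emph{J. Comput. Syst. Sci.}, 55(1):119--139, 1997.

\bibitem{GEAO} A.~Gadde, E.~En Gad, S.~Avestimehr, and A.~Ortega. Active learning for community detection in stochastic block models. arXiv:1605.02372, 2016.

\bibitem{GP} P.~R.~Gerber and Y.~Polyanskiy. Likelihood-free hypothesis testing. arXiv:2211.01126, 2022.

\bibitem{HLW} D.~Haussler, N.~Littlestone, and M.~K.~Warmuth. Predicting $\{0,1\}$-functions on randomly drawn points. \emph{Inform. and Comput.}, 115(2):248--292, 1994.

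\bibitem{Hoe} W.~Hoeffding. Probability inequalities for sums of bounded random variables. \emph{J. Amer. Statist. Assoc.}, 58:13--30, 1963.

\bibitem{HM} D.~Huang and S.~Meyn. Classification with high-dimensional sparse samples. arXiv:1202.1574, 2012.

\bibitem{KTWV} B.~G.~Kelly, T.~Tularak, A.~B.~Wagner, and P.~Viswanath. Universal hypothesis testing in the learning-limited regime. In \emph{ISIT}, 2010.

\bibitem{LM} X.~Liu and S.~Mukherjee. Tight query complexity bounds for learning graph partitions. In \emph{COLT}, 2022.

\bibitem{Mas} J.~L.~Massey. Guessing and entropy. In \emph{ISIT}, 1994.

\bibitem{MS2} A.~Mazumdar and B.~Saha. Clustering with noisy queries. arXiv:1706.07510, 2017.

\bibitem{MS} A.~Mazumdar and B.~Saha. Query complexity of clustering with side information. arXiv:1706.07719, 2017.

\bibitem{TKVT} R.~S.~Y.~Teo, P.~N.~Karthik, R.~K.~Vinayak, and V.~Y.~F.~Tan. Almost asymptotically optimal active clustering through pairwise observations. arXiv:2602.05690, 2026.

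\bibitem{VBD} N.~Vesdapunt, K.~Bellare, and N.~Dalvi. Crowdsourcing algorithms for entity resolution. \emph{PVLDB}, 7(12):1071--1082, 2014.

\bibitem{YP} S.-Y.~Yun and A.~Proutiere. Optimal cluster recovery in the labeled stochastic block model. In \emph{NIPS}, 2016.

\end{thebibliography}

\end{document}
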